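\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exterior normal cones to sublevel sets\\ determine convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a convex function $\Phi$ and $\eps>0$, the closed cone generated by
$\partial_\eps\Phi(x)$ is a normal cone, taken from the exterior point $x$, to
the sublevel set lying $\eps$ below $\Phi(x)$. We show that for one fixed $\eps$
these cones determine, up to an additive constant, every real-valued lower
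semicontinuous convex function of at least three variables on a locally convex
space, and every coercive one on the plane. For functions of at least three
variables with an open domain, we describe all functions having the same cones,
prove that the exceptions to uniqueness are exactly the logarithmic barriers in
a suitable sense, and give a sharp bound on the ambiguity.
\end{abstract}

\section{Introduction}

In \cite{HS}, Hantoute and Svensson compute the $\delta$-normal set to a
sublevel set of a proper, lower semicontinuous (lsc) and convex function $\Phi$,
at a point $x$ which may lie outside that set. When the level is $\Phi(x)-\eps$,
with $\eps>0$, the object they consider is
\begin{equation}\label{def}
\E^\delta_\eps\Phi(x):=
\mathrm N^\delta_{[\Phi\le\Phi(x)-\eps]\cup(x+K_\Phi)}(x),\qquad\delta\ge0,
\end{equation}
where $K_\Phi$ is the recession cone of the sublevel sets. We call it the
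\emph{exterior $\delta$-normal set of depth $\eps$}, and omit $\delta$ when it
is zero. By \cite[Corollaries 8 and 9]{HS},
\begin{equation}\label{cone}
\E_\eps\Phi(x)=\operatorname{cl}\big(\R_+\partial_\eps\Phi(x)\big).
\end{equation}
Like the formulas of \cite{CT,CCH}, this relation produces normals from the
function. Here we ask the converse question: \emph{for a single $\eps>0$, how
much of $\Phi$ can be recovered from the cones $\E_\eps\Phi(x)$, $x\in X$?}

One might expect very little. The cones only record in which directions the
$\eps$-directional derivative is positive. At depth zero, normal cones to
sublevel sets do not distinguish $\|\cdot\|$ from $\|\cdot\|^2$. At depth
$\eps$, the sets (\ref{def}) do not change if $\Phi$ is composed with an
increasing homeomorphism $\vartheta$ of $\R$ such that
\begin{equation}\label{per}
\vartheta(t+\eps)=\vartheta(t)+\eps\quad\text{for all }t\in\R.
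\end{equation}
Also, since the value $\Phi(x)$ is not part of the data, it is not clear that
even the sublevel sets can be recovered. We shall nevertheless prove that
\begin{equation}\label{main}
\E_\eps\Psi=\E_\eps\Phi\quad\Longrightarrow\quad\Psi=\Phi+\text{constant},
\end{equation}
for all proper lsc convex $\Psi$, whenever $\Phi$ is real-valued and depends on
at least three variables. The space is an arbitrary locally convex space, and
$\Phi$ need not be smooth, continuous or bounded below. Implication
(\ref{main}) also holds for real-valued coercive functions of two variables, by
a different argument, and it fails for every function of one variable that is
real-valued and nonconstant.

More generally, let $\Phi$ have an (algebraically) open domain and depend on at
least three variables. We show that the convex functions with the same cones are
those of the form $\Psi=\vartheta\circ\Phi$ with $\vartheta$ as in (\ref{per}).
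Implication (\ref{main}) fails exactly when $\Phi$ is the composition of a
negative convex function with a discrete analogue of the logarithm. In all cases
\begin{equation}\label{tanh}
\osc(\Psi-\Phi)\le\eps\tanh\big(\eps\,\alpha(\Phi)/4\big),
\end{equation}
where $\alpha(\Phi)$ is the order of exponential integrability of $\Phi$ along
half-lines. This bound is attained. For $\delta>0$ the same results hold with
two variables in place of three. For real-valued functions of at least two
variables one case is left open: $\delta=0$, exactly two variables, and
$K_\Phi$ not a subspace.

The classical determination theorem states that on a Banach space
$\partial\Phi$ determines $\Phi$ up to a constant \cite{Ro2}. Versions based on
$\eps$-subdifferentials, such as the one in \cite{BMR}, use these sets for all
$\eps>0$. On Hilbert spaces, a convex function that is bounded below is already
determined by the least norm of its subgradients \cite{BCD,PSV}; see
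\cite{DD,DST} for stability and for unbounded functions. Those results keep the
lengths of subgradients and discard their directions, whereas (\ref{main}) does
the opposite. To our knowledge this question has not been considered before.

Several ingredients are classical. The relation $\Phi(y)\le\Phi(x)-\eps$ is, up
to strictness, a semiorder in the sense of Luce \cite{Lu}, and its invariance
under (\ref{per}) is familiar in that theory. The cones show less than this
relation, namely which half-lines from $x$ reach such a point $y$, and
recovering the sublevel sets from them is a problem of geometric tomography
\cite{Ga}. The concavity of sublevel sets as functions of the level goes back to
de Finetti and Fenchel \cite{Fe}, and the proof of Theorem \ref{crit} is in the
spirit of least concave utilities \cite{De}. The planar proof uses Poncelet's
construction of tangent chords. The constant in (\ref{tanh}) comes from the same
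elementary optimization as Birkhoff's contraction coefficient \cite{Bi}.

Section \ref{s2} fixes the notation. In section \ref{s3} we recover the sublevel
sets (Theorem \ref{struct}), and in section \ref{s4} the function itself
(Theorems \ref{crit} and \ref{bound}). Section \ref{s5} treats the plane
(Theorem \ref{plane}), and section \ref{s6} gives an application to spectral
functions. Two geometric lemmas are proved in the Appendix.

\section{Notations and Definitions}\label{s2}

Throughout, $X$ is a real separated locally convex space, $Y$ is its dual with
the weak$^*$ topology, and $\theta$ denotes the origin. For a set $S$ we write
$\sigma_S$ for its support function and $S^-$ for its negative polar cone, and
\[
\mathrm N^\delta_S(x):=\{x^*\in Y\mid\ip{x^*}{u-x}\le\delta
\text{ for all }u\in S\}.
\]
The proper lsc convex functions on $X$ form the class $\Gamma_0(X)$. For
$\Phi\in\Gamma_0(X)$, $x\in\dom\Phi$ and $\eps>0$, the set
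\[
\partial_\eps\Phi(x):=\{x^*\in Y\mid\ip{x^*}{u-x}\le\Phi(u)-\Phi(x)+\eps
\text{ for all }u\in X\}
\]
is nonempty and convex, and by \cite[Theorem 2.4.11]{Za}
\begin{equation}\label{dd}
\Phi'_\eps(x;v):=\inf_{s>0}\frac{\Phi(x+sv)-\Phi(x)+\eps}{s}
=\sigma_{\partial_\eps\Phi(x)}(v).
\end{equation}

Let $\Phi^\infty(v):=\lim_{s\to+\infty}\Phi(x+sv)/s$ and
$K_\Phi:=[\Phi^\infty\le0]$. This closed convex cone is the recession cone of
every nonempty sublevel set. The function $\Phi$ is nonincreasing in the
directions of $K_\Phi$ and tends to $+\infty$ in all other directions. It is
constant along the closed subspace $L_\Phi:=K_\Phi\cap(-K_\Phi)$. The
\emph{number of variables} of $\Phi$ is
\[
d(\Phi):=\dim(X/L_\Phi)\in\{0,1,2,\dots,\infty\}.
\]

We define $\E^\delta_\eps\Phi(x)$ by (\ref{def}) on $\dom\Phi$, where it
contains $\theta$, and as the empty set elsewhere. Since
$\E^\delta_\eps\Phi=\E^\delta_1(\Phi/\eps)$, we may take $\eps=1$ in proofs.

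\begin{defi}
Given $\delta\ge0$, the function $\Phi$ is \emph{determined at depth $\eps$} if
every $\Psi\in\Gamma_0(X)$ with $\E^\delta_\eps\Psi=\E^\delta_\eps\Phi$ equals
$\Phi$ plus a constant.
\end{defi}

We denote by $\mathcal F(X)$ the class of those $\Phi\in\Gamma_0(X)$ whose
domain meets every line in a (possibly empty) open interval. It contains all
real-valued members of $\Gamma_0(X)$. If $\Phi\in\mathcal F(X)$ and $H$ is a
finite-dimensional affine subspace, then $\Phi_{|H}$ is continuous with values
in $\R\cup\{+\infty\}$. Hence, for $t>m_\Phi(H):=\inf_H\Phi$, the set
$H\cap[\Phi\le t]$ has interior $H\cap[\Phi<t]$ and boundary $H\cap[\Phi=t]$
relative to $H$.

Finally, with the convention $\sup\emptyset=0$, we put
\[
\alpha(\Phi):=\sup\Big\{a\ge0\ \Big|\
\int_{\{s\ge0\,\mid\,x+sv\in\dom\Phi\}}e^{a\Phi(x+sv)}\,ds<\infty
\text{ for all }x\in\dom\Phi,\ v\notin K_\Phi\Big\}.
\]
Thus $\alpha(\Phi)=0$ if $\Phi$ is real-valued and nonconstant, and also if
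$\Phi$ blows up faster than every multiple of the logarithm at the end of some
segment. For $\Phi(x)=-\nu\log(1-\|x\|)$ on the Euclidean unit ball,
$\alpha(\Phi)=1/\nu$. Note that $\alpha(\Phi/\eps)=\eps\alpha(\Phi)$. The
oscillation $\osc$ is the difference between the supremum and the infimum over
$\dom\Phi$.

\section{Recovering the sublevel sets}\label{s3}

We first identify the polar of the exterior normal cone. This also gives a short
proof of (\ref{cone}).

\begin{lem}\label{polar}
For $\Phi\in\Gamma_0(X)$, $x\in\dom\Phi$ and $\eps>0$, the set
\[
T_\eps\Phi(x):=K_\Phi\cup
\{v\in X\mid\Phi(x+sv)\le\Phi(x)-\eps\text{ for some }s>0\}
\]
equals $[\Phi'_\eps(x;\cdot)\le0]$. Consequently (\ref{cone}) holds, and
$T_\eps\Phi(x)=(\E_\eps\Phi(x))^-$.
\end{lem}

\begin{proof}
If $v\in T_\eps\Phi(x)$, the infimum in (\ref{dd}) is clearly nonpositive.
Otherwise the quotient in (\ref{dd}) is positive and lsc in $s$. It tends to
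$+\infty$ as $s\downarrow0$ and to $\Phi^\infty(v)>0$ as $s\to+\infty$, so its
infimum is positive. Hence $T_\eps\Phi(x)=(\partial_\eps\Phi(x))^-$. As
$\E_\eps\Phi(x)=(T_\eps\Phi(x))^-$ by definition, the bipolar theorem concludes
the proof.
\end{proof}

We call an affine subspace $H$ \emph{admissible} if $1\le\dim H<\infty$, $H$
meets $\dom\Phi$, and no nonzero vector of $K_\Phi$ is parallel to $H$. The
sublevel sets of $\Phi_{|H}$ are then compact. If $\Phi\in\mathcal F(X)$, it
takes on $H$ every value in $[m_\Phi(H),+\infty)$.

\begin{lem}\label{argmin}
Let $\Phi\in\mathcal F(X)$, $\Psi\in\Gamma_0(X)$ and $\delta\ge0$ be such that
$\E^\delta_1\Phi=\E^\delta_1\Psi$. Then $\dom\Phi=\dom\Psi$ (so that
$\Psi\in\mathcal F(X)$), $T_1\Phi=T_1\Psi$ and $K_\Phi=K_\Psi$. Moreover, for
every admissible $H$,
\begin{align}
H\cap[\Phi<m_\Phi(H)+1]&=H\cap[\Psi<m_\Psi(H)+1],\label{lt}\\
H\cap[\Phi=m_\Phi(H)+1]&=H\cap[\Psi=m_\Psi(H)+1].\label{eq}
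\end{align}
\end{lem}

\begin{proof}
The domain is the set where $\E^\delta_1\Phi$ is nonempty. Since
$\E_1\Phi(x)=\bigcap_{s>0}s\,\E_1^\delta\Phi(x)$, Lemma \ref{polar} gives
$T_1\Phi=T_1\Psi$. Next, $K_\Phi=\bigcap_{x\in\dom\Phi}T_1\Phi(x)$. Indeed, if
$v\notin K_\Phi$, then $\Phi$ attains its minimum on a half-line
$x_0+\R_+v$, $x_0\in\dom\Phi$, at some $x$, and $v\notin T_1\Phi(x)$. The same
holds for $\Psi$, so $K_\Phi=K_\Psi$.

A point $x\in H\cap\dom\Phi$ satisfies $\Phi(x)\ge m_\Phi(H)+1$ if and only if
$T_1\Phi(x)$ contains a nonzero vector parallel to $H$. This proves (\ref{lt}),
and (\ref{eq}) follows by taking boundaries in $H$.
\end{proof}

In this section and the next we use the hypothesis
\begin{equation}\tag{H}\label{H}
\Phi\in\mathcal F(X),\quad\text{and either}\quad d(\Phi)\ge3,\ \delta\ge0,
\quad\text{or}\quad d(\Phi)=2,\ \delta>0.
\end{equation}
The main result of the section is the following. One step of its proof is
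deferred to Lemma \ref{const} in the Appendix.

\begin{thm}\label{struct}
Assume (\ref{H}), and let $\eps>0$ and $\Psi\in\Gamma_0(X)$. Then
$\E^\delta_\eps\Psi=\E^\delta_\eps\Phi$ if and only if
$\Psi=\vartheta\circ\Phi$ for an increasing homeomorphism $\vartheta$ of $\R$
satisfying (\ref{per}), with the convention $\vartheta(+\infty)=+\infty$.
\end{thm}

\begin{proof}
If $\Psi=\vartheta\circ\Phi$, then $K_\Psi=K_\Phi$ and
$[\Psi\le\Psi(x)-\eps]=[\Phi\le\Phi(x)-\eps]$, so the sets (\ref{def}) agree.
For the converse we take $\eps=1$ and write $K:=K_\Phi=K_\Psi$.

(1) \emph{Reduction to finite dimensions.} Both functions are constant along
$L_\Phi$. Let $Z$ be an algebraic complement of $L_\Phi$. It suffices to find
$\vartheta$ on each finite-dimensional subspace $F\subset Z$ that meets the
domain and has dimension at least $\min\{3,d(\Phi)\}$. Indeed, $\Phi$ takes all
large values on $F$, so by (\ref{per}) the map $\vartheta$ is unique and does
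not change when $F$ is enlarged.

By Lemmas \ref{polar} and \ref{argmin}, the restrictions to $F$ have the same
exterior normal cones. If $d(\Phi)=2$, then $F=Z$ and they also have the same
exterior $\delta$-normal sets, because every linear form on $X$ vanishing on
$L_\Phi$ is continuous. So we may assume that $X=\R^n$, that $K$ contains no
line, and that either $n\ge3$, or $n=2$ and $\delta>0$.

(2) \emph{Definition of $\vartheta$.} Let $\Omega$ be the set of unit vectors
$\xi$ with $\ip{\xi}{v}<0$ for all $v\in K\setminus\{\theta\}$. It is nonempty,
open in the sphere, and connected. For $\xi\in\Omega$ and $t>\inf\Phi$ put
\[
A_t:=[\Phi\le t],\qquad\sigma_t:=\sigma_{A_t},\qquad
H_t(\xi):=\{x\mid\ip{\xi}{x}=\sigma_t(\xi)\}.
\]
The sets $A_t\cap[\ip{\xi}{\cdot}\ge c]$ are compact. Hence $\sigma_t(\xi)$ is
finite and attained, $H_t(\xi)$ is admissible, and $m_\Phi(H_t(\xi))=t$. By
Lemma \ref{const},
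\[
\vartheta(t):=m_\Psi(H_t(\xi))
\]
does not depend on $\xi\in\Omega$.

For a fixed $\xi$ we have $\vartheta(t)=\psi(\sigma_t(\xi))$, where
$\psi(c):=\min\{\Psi(x)\mid\ip{\xi}{x}=c\}$. The function $\psi$ is finite and
convex on the open interval $\ip{\xi}{\dom\Phi}$. It tends to $+\infty$ at the
right end $c_+$ of this interval, because $\xi$ attains its maximum on each
nonempty sublevel set of $\Psi$. The function $t\mapsto\sigma_t(\xi)$ is
concave, strictly increasing, and tends to $c_+$. So $\vartheta$ is continuous
on $(\inf\Phi,+\infty)$ and strictly increasing for large $t$.

(3) \emph{Comparison of sublevel sets.} Suppose that $\vartheta$ is strictly
increasing on $(t_0,+\infty)$,where $t_0\ge\inf\Phi$. We claim that
\begin{equation}\label{same}
A_t=[\Psi\le\vartheta(t)]\quad\text{and}\quad[\Phi=t]=[\Psi=\vartheta(t)]
\qquad\text{for all }t>t_0.
\end{equation}
Take $t'\in(t_0,t)$ and $\xi\in\Omega$. The convex set $[\Psi<\vartheta(t)]$
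misses $H_t(\xi)$ and meets $H_{t'}(\xi)$, so it lies in
$[\ip{\xi}{\cdot}<\sigma_t(\xi)]$. Its closure $[\Psi\le\vartheta(t)]$ meets
$H_t(\xi)$. Hence the support functions of $A_t$ and $[\Psi\le\vartheta(t)]$
agree on $\Omega$, and so on $\operatorname{int}K^-$. Both are lsc, convex and
infinite outside $K^-$, so they agree everywhere. This gives the first equality
in (\ref{same}), and the second follows by taking boundaries.

(4) \emph{Descent.} Let $t>t_1:=\max\{t_0-1,\inf\Phi\}$, and choose
$x\in H_t(\xi)$ with $\Phi(x)=t+1$. By (\ref{eq}) and (\ref{same}),
\[
\vartheta(t)+1=\Psi(x)=\vartheta(t+1).
\]
Thus $\vartheta$ is strictly increasing on $(t_1,+\infty)$, and step (3) applies
with $t_1$ in place of $t_0$. Iterating, we obtain (\ref{same}) and (\ref{per})
for all $t>\inf\Phi$. We extend $\vartheta$ to $\R$ by (\ref{per}). Then
$\Psi=\vartheta\circ\Phi$, except possibly at minimizers of $\Phi$.

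Let $x$ be a minimizer and $m:=\Phi(x)$. By (\ref{same}),
$\Psi(x)\le\vartheta(m)$. If $H$ is an admissible hyperplane through $x$, then
(\ref{eq}) gives $\Psi(x)\ge m_\Psi(H)=\vartheta(m+1)-1=\vartheta(m)$.
\end{proof}

\begin{rem}
Some restriction on the boundary behavior of $\Phi$ is needed. If $\dom\Phi$ is
bounded and $\osc\Phi<\eps$, then $\E^\delta_\eps\Phi(x)=Y$ at every point of
the domain.
\end{rem}

\section{Recovering the function}\label{s4}

It remains to decide for which $\vartheta$ the function $\vartheta\circ\Phi$ is
convex. Consider a line $x+\R v$ and an open interval of values of $s$ on which
$s\mapsto\Phi(x+sv)$ is finite and strictly increasing. The inverse $r$ of this
function is concave and strictly increasing; we call it a \emph{profile} of
$\Phi$. If $x\in\dom\Phi$ and $v\notin K_\Phi$, there is a profile defined near
$+\infty$. Below, primes denote right derivatives.

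\begin{lem}\label{var}
Let $\Phi\in\mathcal F(X)$ be nonconstant. Let $\vartheta$ be an increasing
homeomorphism of $\R$ such that $\vartheta(t+1)=\vartheta(t)+1$ for all $t$ and
$\vartheta\circ\Phi$ is convex. Then $\vartheta$ is locally Lipschitz, and there
are $b\ge0$ and a nondecreasing $V:\R\to\R$ such that:

\emph{(i)} $V(t+1)=V(t)+b$ for all $t$;

\emph{(ii)} $r'e^V$ is nonincreasing for every profile $r$ of $\Phi$;

\emph{(iii)} $\sup\vartheta'\le e^b\inf\vartheta'$.
\end{lem}

\begin{proof}
Every profile $r$ of $\Phi$ is of the form $\tilde r\circ\vartheta$, where
$\tilde r$ is a profile of $\vartheta\circ\Phi$. Using a profile defined near
$+\infty$, and then periodicity, we see that $\vartheta$ is locally Lipschitz on
$\R$, that $\vartheta'>0$ exists everywhere, and that $\log\vartheta'$ is
$1$-periodic and locally of bounded variation.

Let $V(t_2)-V(t_1)$ be the negative variation of $\log\vartheta'$ on
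$[t_1,t_2]$, and let $b$ be its value over one period. Then (i) holds. So does
(iii), since any two values of $\vartheta'$ are taken, in either order, within
one period.

For any profile, both $r'$ and $r'/\vartheta'=\tilde r'\circ\vartheta$ are
nonincreasing. Hence, for $t_1<t_2$ in its domain,
\[
\log r'(t_1)-\log r'(t_2)\ge
\max\{0,\ \log\vartheta'(t_1)-\log\vartheta'(t_2)\}.
\]
Summing over partitions of $[t_1,t_2]$ shows that the left-hand side is at least
$V(t_2)-V(t_1)$, which is (ii).
\end{proof}

\begin{defi}
An \emph{$\eps$-logarithm} is a convex, strictly increasing function
$\beta:(-\infty,0)\to\R$ such that, for some $q\in(0,1)$,
\[
\beta(qs)=\beta(s)+\eps\quad\text{for all }s<0.
\]
\end{defi}

Such a function is a homeomorphism onto $\R$. For $\nu>0$, the function
$s\mapsto-\nu\log(-s)$ is an $\eps$-logarithm for every $\eps>0$.

\begin{thm}\label{crit}
Assume (\ref{H}) and let $\eps>0$. The following are equivalent:

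\emph{(i)} $\Phi$ is not determined at depth $\eps$;

\emph{(ii)} $\Phi=\beta\circ\Theta$ on $\dom\Phi$, for an $\eps$-logarithm
$\beta$ and a convex function $\Theta:\dom\Phi\to(-\infty,0)$.
\end{thm}

\begin{proof}
We take $\eps=1$ and first assume (ii). The function
$s\mapsto\log(-s)/\log q$ and its piecewise affine interpolation at the points
$-q^k$, $k\in\mathbb Z$, are $1$-logarithms with the same $q$ as $\beta$. Their
difference is not constant, so one of them, say $\tilde\beta$, differs from
$\beta$ by a nonconstant function. Then
$\vartheta:=\tilde\beta\circ\beta^{-1}$ satisfies (\ref{per}) and is not a
translation. The function $\Psi:=\vartheta\circ\Phi$ is lsc, and it is convex
because it equals $\tilde\beta\circ\Theta$ on its domain. By Theorem
\ref{struct} it has the same exterior $\delta$-normal sets as $\Phi$. Since
$\Phi$ takes all large values, $\Psi-\Phi$ is not constant.

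Now assume (i). By Theorem \ref{struct}, Lemma \ref{var} applies to some
$\vartheta$ which is not a translation, and then $b>0$ by part (iii) of the
lemma. Put
\[
\gamma(t):=-\int_t^{+\infty}e^{-V(\tau)}\,d\tau.
\]
This is a concave increasing homeomorphism of $\R$ onto $(-\infty,0)$, with
$\gamma(t+1)=e^{-b}\gamma(t)$. So $\beta:=\gamma^{-1}$ is a $1$-logarithm, and
we must check that $\Theta:=\gamma\circ\Phi$ is convex.

Restrict $\Theta$ to a line. On an interval where $\Phi$ is strictly increasing,
with profile $r$, the function $\Theta$ is locally Lipschitz. Its derivative is
almost everywhere equal to $1/(r'e^V)$ evaluated at $\Phi$, which is
nondecreasing by Lemma \ref{var}(ii). So $\Theta$ is convex there and, reversing
the line, also where $\Phi$ is strictly decreasing. Thus $\Theta$ is continuous
on the line's intersection with $\dom\Phi$, and consists of a convex decreasing
piece, a constant piece and a convex increasing piece, in this order, some of
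which may be absent. Such a function is convex.
\end{proof}

Even in the exceptional case, the cones locate $\Phi$ to second order in $\eps$
when $\alpha(\Phi)$ is finite.

\begin{thm}\label{bound}
Assume (\ref{H}). If $\Psi\in\Gamma_0(X)$ and
$\E^\delta_\eps\Psi=\E^\delta_\eps\Phi$, then
\[
\osc(\Psi-\Phi)\le\eps\tanh\big(\eps\,\alpha(\Phi)/4\big).
\]
For all $\eps,a>0$ and $n\ge2$, equality holds for some pair of functions on
$\R^n$ with $d(\Phi)=n$ and $\alpha(\Phi)=a$.
\end{thm}

\begin{proof}
Let $\eps=1$ and $\Psi=\vartheta\circ\Phi$, and take $b$ from Lemma \ref{var}.
Every profile defined near $+\infty$ satisfies $r'(t)=O(e^{-bt})$. The
substitution $s=r(t)$ shows that the integrals defining $\alpha(\Phi)$ converge
for $0\le a<b$. Hence $b\le\alpha(\Phi)$.

For $t\in\R$ and $\lambda\in(0,1)$ put
$p:=\vartheta(t+\lambda)-\vartheta(t)$. Comparing the mean values of
$\vartheta'$ on $[t,t+\lambda]$ and $[t+\lambda,t+1]$, we get
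$p/\lambda\le e^b(1-p)/(1-\lambda)$. Therefore
\[
p-\lambda\le\frac{e^b\lambda}{1-\lambda+e^b\lambda}-\lambda\le\tanh(b/4),
\]
the middle expression being largest at $\lambda=(1+e^{b/2})^{-1}$. As
$\vartheta(t)-t$ is $1$-periodic, its oscillation is at most $\tanh(b/4)$.

For the last statement let $r(t):=\int_0^te^{-a\lfloor\tau\rfloor}d\tau$ and
$R:=r(+\infty)$. Put $\Phi(x):=r^{-1}(\|x\|)$ on the open Euclidean ball of
radius $R$, and $\Phi:=+\infty$ elsewhere. Then
$\Phi(x)=-a^{-1}\log(R-\|x\|)+O(1)$, so $\alpha(\Phi)=a$. With
$\lambda:=(1+e^{a/2})^{-1}$, define $\vartheta$ by $\vartheta(0)=0$ and
\[
\vartheta'=e^{-a/2}\text{ on }[k,k+1-\lambda),\qquad
\vartheta'=e^{a/2}\text{ on }[k+1-\lambda,k+1),\qquad k\in\mathbb Z.
\]
Then $\vartheta(t+1)=\vartheta(t)+1$ and $r'/\vartheta'$ is nonincreasing. So
$\Psi:=\vartheta\circ\Phi$ is convex, and
$\osc(\Psi-\Phi)=(e^{a/2}-1)\lambda=\tanh(a/4)$.
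\end{proof}

\begin{cor}\label{finite}
Assume (\ref{H}). If $\alpha(\Phi)=0$, and in particular if $\Phi$ is
real-valued, then $\Phi$ is determined at every depth $\eps>0$.
\end{cor}

\begin{proof}
Apply Theorem \ref{bound}. For real-valued $\Phi$ one can also use Theorem
\ref{crit}, since a negative convex function on the whole space is constant.
\end{proof}

\begin{cor}
Assume (\ref{H}). If $\Psi\in\Gamma_0(X)$ has the same exterior $\delta$-normal
sets as $\Phi$ at two depths with irrational ratio, then $\Psi$ equals $\Phi$
plus a constant.
\end{cor}

\begin{proof}
The two maps given by Theorem \ref{struct} agree near $+\infty$. So for either
of them, the continuous function $\vartheta(t)-t$ has two incommensurable
periods, and is constant.
\end{proof}

\begin{rem}
If $e^{-\Phi/\nu}$ is concave on $\dom\Phi$ for some $\nu>0$, then condition
(ii) of Theorem \ref{crit} holds for every $\eps$. This is the case for all
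self-concordant barriers \cite{NN}. Hence, on the unit ball of $\R^3$, the
function $-\log(1-\|x\|^2)$ is determined at no depth, while
$(1-\|x\|^2)^{-p}$, $p>0$, is determined at every depth.
\end{rem}

\section{The planar case}\label{s5}

For $\delta=0$, the proof of Theorem \ref{struct} rests on the fact that two
nearby supporting hyperplanes of $[\Phi\le t]$ have a common point on the level
$t+\eps$. This is false in the plane, where (\ref{eq}) only says that $\Psi$ is
constant along Poncelet polygons inscribed in one level curve of $\Phi$ and
circumscribed about another. We argue instead that a discrepancy between $\Phi$
and $\Psi$ propagates to all higher levels, is carried around each of them by
these polygons, and forces the level curves to accumulate.

\begin{thm}\label{plane}
Let $\Phi\in\mathcal F(X)$ satisfy $d(\Phi)=2$ and $K_\Phi=L_\Phi$. If
$\Psi\in\Gamma_0(X)$ and $\E_\eps\Psi=\E_\eps\Phi$, then
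\[
\big|(\Psi-\min\Psi)-(\Phi-\min\Phi)\big|\le
7\eps\sqrt{\eps\,\alpha(\Phi)}\quad\text{on }\dom\Phi.
\]
In particular, $\Phi$ is determined at every depth if it is real-valued.
\end{thm}

\begin{proof}
Let $\eps=1$. Restricting to a complement of $L_\Phi$, we may assume that
$X=\R^2$ and $K_\Phi=K_\Psi=\{\theta\}$, and also that $\min\Phi=\min\Psi=0$.
The plane itself and all lines meeting the domain are admissible. We keep the
notation $A_t$, $\sigma_t$, $H_t(\xi)$ of the proof of Theorem \ref{struct}.

(1) \emph{For every integer $k\ge1$ we have $[\Phi<k]=[\Psi<k]$.} For $k=1$ this
is (\ref{lt}) with $H=X$. Assume it for $k$, and let $x\in\dom\Phi$ satisfy
$\Phi(x)\ge1$. There is a line $\ell$ through $x$ supporting the compact convex
set $[\Phi\le\Phi(x)-1]$, and $m_\Phi(\ell)=\Phi(x)-1$. By (\ref{eq}),
$m_\Psi(\ell)=\Psi(x)-1$. Hence
\[
\Phi(x)<k+1\iff\ell\text{ meets }[\Phi<k]=[\Psi<k]\iff\Psi(x)<k+1.
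\]

It follows that $|\Psi-\Phi|<1$ and $\alpha(\Psi)=\alpha(\Phi)$. By symmetry, it
suffices to show that if $\omega:=\Psi(p)-\Phi(p)>0$ at some point $p$, then
$\alpha(\Phi)\ge\omega^2/44$. We call a line $\ell$ meeting the domain
\emph{raised} if $m_\Psi(\ell)\ge m_\Phi(\ell)+\omega$.

(2) \emph{For every large integer $k$ there is a raised line $\ell$ with
$k\le m_\Phi(\ell)<k+1-\omega$.} Take a line $\ell$ through $p$ orthogonal to a
subgradient of $\Psi$ at $p$. Then $m_\Psi(\ell)=\Psi(p)$ and
$m_\Phi(\ell)\le\Phi(p)$, so $\ell$ is raised. By (\ref{eq}), it contains a
point $p'$ with $\Psi(p')=\Psi(p)+1$ and $\Psi(p')-\Phi(p')\ge\omega$. Repeating
the construction, we obtain raised lines with $m_\Psi(\ell)=\Psi(p)+j$ for all
integers $j\ge0$. By step (1), $m_\Phi(\ell)$ and $m_\Psi(\ell)$ have the same
integer part, and the claim follows.

(3) \emph{The level curves accumulate geometrically on every half-line.} Fix a
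half-line issuing from a point of the domain. After a translation it is $\R_+e$.
For $\tau>\Phi(\theta)$ let $r(\tau):=\max\{s\mid\Phi(se)\le\tau\}$. This
function is concave and increasing, and $\Phi(r(\tau)e)=\tau$. So the gaps
$\rho_j:=r(j+1)-r(j)$ are nonincreasing.

Put $N:=\lceil8/\omega\rceil+2\le11/\omega$, and let $k>N+\Phi(\theta)+1$ be
large. By step (2) and Lemma \ref{arc}, there are $t=k+s$, with
$0\le s<1-\omega$, and a vector $\xi\neq\theta$ such that
\[
H_t(\xi)\text{ is raised}\qquad\text{and}\qquad
\sigma_t(\xi)\le r(t+1)\ip{\xi}{e}.
\]
Since $\theta\in\operatorname{int}A_t$, we have $\ip{\xi}{e}>0$, and we rescale
$\xi$ so that $\ip{\xi}{e}=1$. The functions
\[
g(\tau):=\sigma_{[\Phi\le\tau]}(\xi),\qquad
\tilde g(\tau):=\sigma_{[\Psi\le\tau]}(\xi)
\]
are concave and increasing on $(0,+\infty)$. By step (1) they agree at the
integers. Moreover,
\begin{equation}\label{three}
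g\ge r,\qquad g(k)\le g(t)\le r(k+2),\qquad\tilde g(t+\omega)\le g(t).
\end{equation}
The last inequality holds because $[\Psi<t+\omega]$ contains $\theta$ and misses
the raised line $H_t(\xi)$.

By the concavity of $\tilde g$ and $g$, and by (\ref{three}),
\begin{align*}
\tilde g(t+\omega)-g(k)&\ge(s+\omega)\big(g(k+1)-g(k)\big)
\ge(s+\omega)\frac{g(k+N)-g(k)}{N}\\
&\ge(s+\omega)\frac{r(k+N)-r(k+2)}{N}
\ge(s+\omega)\frac{N-2}{N}\,\rho_{k+N}.
\end{align*}
Similarly,
\[
g(t)-g(k)\le s\,\frac{g(k)-g(k-N)}{N}\le s\,\frac{r(k+2)-r(k-N)}{N}
\le s\,\frac{N+2}{N}\,\rho_{k-N}.
\]
The last inequality in (\ref{three}) now yields
\[
\rho_{k+N}\le\frac{s}{s+\omega}\cdot\frac{N+2}{N-2}\,\rho_{k-N}
\le(1-\omega)\Big(1+\frac\omega2\Big)\rho_{k-N}
\le e^{-\omega/2}\rho_{k-N}.
\]
As this holds for all large $k$, we get
$\rho_j=O(e^{-\omega j/(4N)})=O(e^{-\omega^2j/44})$. So $e^{a\Phi}$ is
integrable on the part of the half-line lying in $\dom\Phi$ whenever
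$0\le a<\omega^2/44$. The half-line was arbitrary, and hence
$\alpha(\Phi)\ge\omega^2/44$.
\end{proof}

\begin{rem}
Let $\Phi\in\Gamma_0(X)$ be real-valued and $\delta=0$.

(i) If $d(\Phi)=1$, then $\Phi$ is determined at no depth. When $K_\Phi$ is a
half-space, $T_\eps\Phi(x)=K_\Phi$ for all $x$, so $2\Phi$ has the same cones.
Otherwise $K_\Phi=L_\Phi$. Then $T_\eps\Phi(x)=L_\Phi$ on
$[\Phi<\min\Phi+\eps]$, while elsewhere it is the closed half-space of
directions pointing towards the minimizers. So
$\Phi+\max\{0,\Phi-\min\Phi-\eps\}$ has the same cones.

(ii) If $d(\Phi)=2$ and $K_\Phi\ne L_\Phi$, neither Corollary \ref{finite} nor
Theorem \ref{plane} applies. We do not know whether every such function is
determined by its exterior normal cones. It is determined by its exterior
$\delta$-normal sets for each $\delta>0$.
\end{rem}

\section{Spectral functions}\label{s6}

Let $X=S^n(\R)$, $n\ge2$, be the space of symmetric matrices with the trace
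inner product. A function $F$ on $X$ is spectral if $F(U^TAU)=F(A)$ for all $A$
and all orthogonal $U$. This property can be read from the cones of a single
depth, even when they do not determine $F$.

\begin{cor}
Let $F\in\mathcal F(S^n(\R))$ satisfy $d(F)\ge3$, and let $\eps>0$. Then $F$ is
spectral if and only if
\[
\E_\eps F(U^TAU)=U^T\,\E_\eps F(A)\,U
\quad\text{for all $A$ and all orthogonal }U.
\]
\end{cor}

\begin{proof}
The condition says that each function $F_U:=F(U^T\cdot U)$ has the same exterior
normal cones as $F$, so it is necessary. If it holds, Theorem \ref{struct} gives
$F_U=\vartheta\circ F$ with $\vartheta$ increasing. For $A\in\dom F$ put
$A_m:=(U^m)^TAU^m$. Then $F(A_{m+1})=\vartheta(F(A_m))$, so the sequence
$(F(A_m))$ is monotone. By compactness, a subsequence of $(U^m)$ tends to the
identity, and along it $F(A_m)\to F(A)$. The sequence is therefore constant, and
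$F_U(A)=F(A)$.
\end{proof}

The two standard spectral functions illustrate the two sides of Theorem
\ref{crit}.

\begin{cor}
Let $\eps>0$ and $F\in\Gamma_0(S^n(\R))$.

\emph{(i)} $F$ equals $\lambda_{\max}$ plus a constant if and only if, for all
$A$,
\[
\E_\eps F(A)=\{B\succeq0\mid
\ip{B}{A}\ge(\lambda_{\max}(A)-\eps)\operatorname{tr}B\}.
\]

\emph{(ii)} The barrier $-\log\det$ of the positive definite cone is determined
at no depth. If $\E_\eps F=\E_\eps(-\log\det)$, then $F$ depends only on the
determinant on that cone, and $\osc(F+\log\det)\le\eps\tanh(\eps/(4n))$.
\end{cor}

\begin{proof}
The recession cones of $\lambda_{\max}$ and $-\log\det$ are the negative and the
positive semidefinite cones, so both functions have $n(n+1)/2\ge3$ variables.
Since $[\lambda_{\max}\le c]=\{A\mid A\preceq cI\}$, the cone in (i) is
$\E_\eps\lambda_{\max}(A)$, and Corollary \ref{finite} applies.

For (ii), the function $\det^{1/n}$ is concave on the positive definite cone, so
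Theorem \ref{crit} applies. Along a half-line leaving that cone, the determinant
vanishes at the exit point to order at most $n$, with equality for the half-line
from $I$ in the direction $-I$. Hence $\alpha(-\log\det)=1/n$, and we conclude
by Theorems \ref{struct} and \ref{bound}.
\end{proof}

\section{Appendix: Two Lemmas on Supporting Hyperplanes}

Here $X=\R^n$, $n\ge2$, and $\Phi,\Psi\in\mathcal F(X)$ satisfy
$\E^\delta_1\Phi=\E^\delta_1\Psi$. Their common recession cone $K$ contains no
line. The objects $\Omega$, $A_t$, $\sigma_t$ and $H_t(\xi)$ are those defined
in the proof of Theorem \ref{struct}, and $t>\inf\Phi$ is fixed. The function
$\sigma_t$ is continuous on $\Omega$, being finite and convex on
$\operatorname{int}K^-$.

\begin{lem}\label{const}
If $n\ge3$ or $\delta>0$, then $\xi\mapsto m_\Psi(H_t(\xi))$ is constant on
$\Omega$.
\end{lem}

\begin{proof}
As $\Omega$ is connected, it suffices to show that the function is constant near
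a given $\xi\in\Omega$.

Suppose first that $n\ge3$, and let $\xi'\in\Omega$ be close to $\xi$,
$\xi'\ne\xi$. Consider the affine functions
$f:=\ip{\xi}{\cdot}-\sigma_t(\xi)$ and $f':=\ip{\xi'}{\cdot}-\sigma_t(\xi')$,
which are nonpositive on $A_t$. Fix $a\in A_t$ with $f(a)=0$, and choose
$a'\in A_t$ with $f'(a')=0$. The difference $f-f'$ is nonnegative at $a$ and
nonpositive at $a'$. So there is $c\in[a,a']$ with $f(c)=f'(c)=:-\eta$, and
\[
0\le\eta\le-f'(a)\to0\quad\text{as }\xi'\to\xi.
\]
The point $c+\eta(\xi+\xi')/(1+\ip{\xi}{\xi'})$ belongs to
$M:=H_t(\xi)\cap H_t(\xi')$. Its distance to the compact set
$A_t\cap[f\ge-1]$ tends to zero, so $\Phi<t+1$ at this point when $\xi'$ is
close enough to $\xi$. Then $M$, which has dimension $n-2\ge1$, is admissible
and contains a point $x$ with $\Phi(x)=t+1$. Applying (\ref{eq}) to both
hyperplanes, we get
\[
m_\Psi(H_t(\xi))=\Psi(x)-1=m_\Psi(H_t(\xi')).
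\]

Suppose now that $\delta>0$. For $x\in\dom\Phi$ we have
\[
\E^\delta_1\Phi(x)=\{\zeta\in K^-\mid
\sigma_{[\Phi\le\Phi(x)-1]}(\zeta)-\ip{\zeta}{x}\le\delta\},
\]
with $\sigma_\emptyset=-\infty$, and likewise for $\Psi$. By positive
homogeneity, for all $\zeta\in K^-$,
\begin{equation}\label{drop}
\max\{\ip{\zeta}{x},\ \sigma_{[\Phi\le\Phi(x)-1]}(\zeta)\}
=\max\{\ip{\zeta}{x},\ \sigma_{[\Psi\le\Psi(x)-1]}(\zeta)\}.
\end{equation}
The hyperplane parallel to $H_t(\xi)$ through an interior point of $A_t$ is
admissible, so it contains a point $x$ with $\Phi(x)=t+1$. Then
$\ip{\xi'}{x}<\sigma_t(\xi')$ for all $\xi'$ near $\xi$. By (\ref{drop}),
$\sigma_t(\xi')$ is also the maximum of $\xi'$ on $[\Psi\le\Psi(x)-1]$. Hence
$m_\Psi(H_t(\xi'))=\Psi(x)-1$ for all these $\xi'$.
\end{proof}

\begin{lem}\label{arc}
Let $n=2$, $K=\{\theta\}$ and $c\in\R$, and suppose that the set
\[
R:=\{\xi\in\Omega\mid m_\Psi(H_t(\xi))\ge c\}
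\]
is nonempty. Then for every $x$ with $\Phi(x)=t+1$ there is $\xi\in R$ such that
$\sigma_t(\xi)\le\ip{\xi}{x}$.
\end{lem}

\begin{proof}
Here $\Omega$ is the unit circle, which we orient counterclockwise. The set $R$
is closed, since $\xi\mapsto m_\Psi(H_t(\xi))$ is upper semicontinuous by the
continuity of $\Psi$ and $\sigma_t$. For $x\in[\Phi=t+1]$ let
\[
\Lambda(x):=\{\xi\in\Omega\mid\sigma_t(\xi)\le\ip{\xi}{x}\}.
\]
As $A_t$ is compact, has nonempty interior and does not contain $x$, this is a
closed arc of length in $(0,\pi)$. The defining inequality is an equality
exactly at its two endpoints. We use three facts.

(a) \emph{If one endpoint of $\Lambda(x)$ is in $R$, so is the other.} For each
endpoint $\xi$ we have $x\in H_t(\xi)$, and so $m_\Psi(H_t(\xi))=\Psi(x)-1$ by
(\ref{eq}).

(b) \emph{Every $\xi\in\Omega$ is the initial endpoint of some arc
$\Lambda(x')$.} The line $H_t(\xi)$ contains two points $x_1,x_2$ of
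$[\Phi=t+1]$, on opposite sides of a point $a\in A_t$. Both arcs $\Lambda(x_i)$
have $\xi$ as an endpoint. They lie in the opposite half-circles
$\{\zeta\mid\ip{\zeta}{x_i-a}\ge0\}$, so one of them starts at $\xi$.

(c) \emph{No arc $\Lambda(x)$ lies in the interior of another arc
$\Lambda(x')$.} Otherwise $\ip{\xi}{x}=\sigma_t(\xi)<\ip{\xi}{x'}$ at both
endpoints of $\Lambda(x)$. As this arc is shorter than $\pi$, it follows that
$\ip{\xi}{x'-x}>0$ on all of it. But the arc contains the direction of a
subgradient of $\Phi$ at $x$, so $\Phi(x')>\Phi(x)$, which is false.

Suppose now that $\Lambda(x)\cap R=\emptyset$. Let $J$ be the component of
$\Omega\setminus R$ containing $\Lambda(x)$, and let $\xi\in R$ be the initial
endpoint of the open arc $J$. By (b), some arc $\Lambda(x')$ starts at $\xi$. By
(a), it ends at a point of $R$, so its interior contains $J$. This contradicts
(c).
\end{proof}

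\end{document}
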